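# A Short Proof of the Convergence and Limit Theorems for Complex-Corrected SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the main results of [3] on complex-corrected stochastic gradient descent, under the same assumptions and with the same constants. The simplification concerns their hardest part: the last-iterate and averaged central limit theorems for step sizes $c/(t+\gamma)^\alpha$, $1/2<\alpha\le1$. A polynomial Lyapunov function turns the curvature at the optimizer into a global drift inequality, so no localization is needed. All four limit laws then follow from one lemma on linear recursions, which we prove by a one-step comparison with the limiting Gaussian, streamlining an argument of Fabian. The proof uses no stopping times, products of matrices, Riemann sums, or martingale central limit theorem. At $\alpha=1$ it also gives an $O(1/t)$ mean-square rate under the local spectral condition and a closed form for the averaging covariance.

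## 1 Introduction

Suppose that we wish to solve

$$\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E\,\ell(\theta;Z),$$

from observations $W=Z+U$ corrupted by $U\sim N(0,\Omega)$. Complex-corrected stochastic gradient descent (CCSGD) [3] uses the entire extension $g^{\mathbb C}$ of the score $\nabla_\theta\ell$ and runs

$$\theta_{t+1}=\theta_t-\eta_t\operatorname{Re}g^{\mathbb C}(\theta_t;W_t+iV_t),\qquad V_t\sim N(0,\Omega).$$

The main results of [3], its Theorems 4.1–4.5, give optimization bounds and four Gaussian limits. The limits concern the last iterate and the average, each for $\alpha<1$ and for $\alpha=1$.

Most of the work in [3] goes into these limits, for two reasons. First, the hypothesis at $\alpha=1$ involves only the Hessian at the optimizer, while the available mean-square rate depends on the global convexity constant. This forces a localization argument. Second, the recursion is expanded into weighted sums of past noise, and each limit needs its own analysis of the weights and remainders. We avoid both difficulties in three steps.

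1. *Global drift at the local rate.* Adding a high power of the distance to the squared distance gives a function that contracts everywhere at any prescribed rate below the local one.
2. *One Gaussian lemma.* The characteristic function of a rescaled linear recursion and that of its Gaussian limit satisfy the same one-step relation. Their difference therefore contracts.
3. *Averages as recursions.* For $\alpha<1$, the lemma applies to a small modification of the average. For $\alpha=1$, it applies to the iterate and the average together.

## 2 Related work

**Table 1.** Existing routes to the limit laws.

| Work | Method and scope | Relation to this proof |
|---|---|---|
| CCSGD manuscript [3] | Exit times, matrix products, Riemann sums and a martingale array CLT | We obtain the same conclusions without these steps. |
| Fabian (1968) [4]; scalar version in Renlund (2011) [12] | Last iterate, by a recursion for characteristic functions; assumes bounded conditional covariances | Closest earlier argument, and the source of the contraction in Lemma A.3. |
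| Polyak–Juditsky (1992) [11] | Averaging with slowly decreasing steps, by reduction to a martingale sum | Lemma A.3 covers this case and the endpoint. |
| Wei–Zhu–Wu (2023) [14] | Last iterates and weighted averages together, through matrix weights | Their unified theorem takes $\alpha<1$ and a mean-square Lipschitz oracle. |
| Haque et al. (2026) [8] | Wasserstein rates for the last iterate, by coupling and Stein's method | Quantitative, but the condition at $\alpha=1$ involves a global drift constant. |

The idea of contracting a difference of characteristic functions divided by the frequency is Fabian's. His argument, as detailed in [12], compares the process with an auxiliary sequence of functions. It identifies the limit of that sequence by a separate calculation with Gaussian noise. It then handles random drift matrices by Egorov's theorem and a second process. Applying it to CCSGD would also require truncating the noise and treating the averages. Here the global moment bound replaces the reductions, and direct comparison with the limit replaces the identification step. The contraction also works for the nonsymmetric drift that averaging produces.

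Several other ideas have precedents. Treating the iterate and its average as one system is standard in two-time-scale analysis [9], and Gadat and Panloup [6] use it for mean-square bounds. Higher moments are used to exploit local curvature in [6, 7]. The passage from a local to a global linearization bound appears in [8]. Chewi [1] gives a recent exposition of averaging through matrix weights, and Flamand and Brunel [5] prove a functional limit theorem for SGD.

The correction identity is due to Stefanski and to Novick and Stefanski [13, 10]. The arguments in [3] for that identity, for the oracle moments, and for the convex and nonconvex bounds are already short. We reproduce them in Appendices A.1, A.2 and A.7 for completeness and claim no novelty there.

### Our contributions

1. *A shorter route to all four limit laws.* One drift inequality and one contraction prove Theorems 4.2–4.4 in full, including the whole endpoint range $c\lambda_{\min}(H)>1/2$ and singular noise covariances. No theorem of stochastic approximation is invoked without proof.
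2. *More information at the endpoint.* The same argument strengthens the mean-square bound of [3] and evaluates its averaging covariance (Corollary 5.1).

## 3 Complex-Corrected SGD

We use the model of [3]. The random vectors $Z,U,V\in\mathbb R^d$ are independent, $Z$ is sub-Gaussian about its mean, and $U,V\sim N(0,\Omega)$ with $\Omega\succeq0$. The loss is integrable and differentiable in $\theta$, and $g=\nabla_\theta\ell$. Vectors carry the Euclidean norm and matrices the operator norm.

**Assumption 3.1 (Holomorphic score).** Each map $g(\theta;\cdot)$ is the restriction to $\mathbb R^d$ of an entire map $g^{\mathbb C}(\theta;\cdot)$ on $\mathbb C^d$.

**Assumption 3.2 (Exponential envelope).** For some constants $a,A,B\ge0$ and a measurable $M\ge0$,

$$\|\partial_qg^{\mathbb C}(\theta;q)\|\le M(\theta)e^{a\|q\|},\qquad M(\theta)^2\le A+B\|\nabla F(\theta)\|^2$$

for all $\theta\in\mathbb R^p$ and $q\in\mathbb C^d$.

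**Assumption 3.3 (Clean sampling variance).** For some constants $\sigma_0^2,\rho_0\ge0$ and all $\theta$,

$$\mathbb Eg(\theta;Z)=\nabla F(\theta),\qquad \mathbb E\|g(\theta;Z)-\nabla F(\theta)\|^2\le\sigma_0^2+\rho_0\|\nabla F(\theta)\|^2 .$$

Put $D=U+iV$ and $G(\theta)=\operatorname{Re}g^{\mathbb C}(\theta;Z+D)$, and let $S(\theta)$ be the covariance matrix of $G(\theta)$. Define

$$K_a=\mathbb Ee^{2a\|Z\|}\;\mathbb E\big[\|D\|^2e^{2a\|D\|}\big],\qquad \sigma^2=\sigma_0^2+K_aA,\qquad \rho=\rho_0+K_aB .$$

**Lemma 3.4 (Corrected oracle).** Under Assumptions 3.1–3.3, $K_a<\infty$ and $\mathbb EG(\theta)=\nabla F(\theta)$. For every $n\ge1$ there is a constant $C_n$ such that, for all $\theta$,

$$\mathbb E\|G(\theta)\|^2\le\sigma^2+(1+\rho)\|\nabla F(\theta)\|^2,\qquad \mathbb E\|G(\theta)\|^n\le C_n\big(1+\|\nabla F(\theta)\|\big)^n. \tag{3.1}$$

## 4 Main results

Assumptions 3.1–3.3 are in force from now on. Let $(Z_t,U_t,V_t)$ be independent copies of $(Z,U,V)$, and let $G_t$ be the oracle $G(\theta_t)$ computed from the $t$-th copy. Starting from a deterministic $\theta_1$, set

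$$\theta_{t+1}=\theta_t-\eta_tG_t,\qquad \eta_t=\frac c{(t+\gamma)^\alpha},\qquad c>0,\quad\gamma\ge0,\quad\tfrac12<\alpha\le1 .$$

The following five theorems are those of [3], with the same numbering. Appendix A contains the proofs.

**Theorem 4.1 (Convex objective).** Let $F$ be convex and $L$-smooth with a minimizer $\theta^*$, and let $\eta_1\le1/[L(1+\rho)]$. The weighted average $\bar\theta_T^\eta=\sum_{t\le T}\eta_t\theta_t/\sum_{t\le T}\eta_t$ satisfies

$$\mathbb EF(\bar\theta_T^\eta)-F(\theta^*)\le\frac{\|\theta_1-\theta^*\|^2+\sigma^2\sum_{t\le T}\eta_t^2}{2\sum_{t\le T}\eta_t}.$$

The right side is $O(T^{\alpha-1})$ for $\alpha<1$ and $O(1/\log T)$ for $\alpha=1$.

**Theorem 4.2 (Strong convexity).** Let $F$ be $\mu$-strongly convex and $L$-smooth. The iterates converge to its minimizer $\theta^*$ almost surely and in mean square, with

$$\mathbb E\|\theta_t-\theta^*\|^2=\begin{cases}O(t^{-\alpha}),&\alpha<1,\\ O(t^{-1}),&\alpha=1,\ 2\mu c>1,\\ O(t^{-1}\log t),&\alpha=1,\ 2\mu c=1,\\ O(t^{-2\mu c}),&\alpha=1,\ 2\mu c<1.\end{cases}$$

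**Theorem 4.3 (Last-iterate fluctuations).** In the setting of Theorem 4.2, assume that $F$ has a Lipschitz Hessian near $\theta^*$ and that $S$ is continuous at $\theta^*$. Write $H=\nabla^2F(\theta^*)$ and $S_*=S(\theta^*)$. When $\alpha=1$, assume also that $c\lambda_{\min}(H)>1/2$. Then

$$t^{\alpha/2}(\theta_t-\theta^*)\Rightarrow N(0,\Sigma_c),$$

where $\Sigma_c\succeq0$ is the unique solution of

$$\begin{aligned}H\Sigma_c+\Sigma_cH&=cS_*&&(\alpha<1),\\ (cH-\tfrac12I)\Sigma_c+\Sigma_c(cH-\tfrac12I)&=c^2S_*&&(\alpha=1).\end{aligned}\tag{4.1}$$

**Theorem 4.4 (Polyak–Ruppert averaging).** Under the hypotheses of Theorem 4.3, let $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$. Then $\sqrt T(\bar\theta_T-\theta^*)$ converges in law to a centered Gaussian. Its covariance is $H^{-1}S_*H^{-1}$ for $\alpha<1$. For $\alpha=1$ it is

$$\Xi_c=\int_0^1K_c(u)S_*K_c(u)^\top du,\qquad K_c(u)=c\,u^{cH-I}\int_u^1v^{-cH}\,dv,$$

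with the convention $u^X=e^{(\log u)X}$.

**Theorem 4.5 (Nonconvex stationarity).** Let $F$ be $L$-smooth with $F\ge F_{\inf}>-\infty$, and let $\eta_1\le1/[L(1+\rho)]$. For all $T\ge1$,

$$\frac{\sum_{t\le T}\eta_t\,\mathbb E\|\nabla F(\theta_t)\|^2}{\sum_{t\le T}\eta_t}\le\frac{2(F(\theta_1)-F_{\inf})+L\sigma^2\sum_{t\le T}\eta_t^2}{\sum_{t\le T}\eta_t}.$$

The right side has the same orders as in Theorem 4.1.

## 5 Explicit endpoint formulas

The proof gives the following additions to [3].

**Corollary 5.1 (Endpoint rate and covariance).** Under the hypotheses of Theorem 4.3 with $\alpha=1$,

$$\mathbb E\|\theta_t-\theta^*\|^2=O(t^{-1}),\qquad \Xi_c=H^{-1}\big(S_*+c^{-2}\Sigma_c\big)H^{-1}.$$

The limits in Theorems 4.3 and 4.4 hold jointly, with cross-covariance $(cH)^{-1}\Sigma_c$.

Thus the two slower rates in Theorem 4.2 can be improved to $O(1/t)$ whenever the central limit theorem applies. The covariance formula identifies the cost of averaging at $\alpha=1$: the excess over $H^{-1}S_*H^{-1}$ is $(cH)^{-1}\Sigma_c(cH)^{-1}$, which vanishes only if $S_*=0$.

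## 6 Further work

Our Lyapunov function uses high moments of the oracle, which the Gaussian model supplies automatically. The non-Gaussian extensions discussed in [3, Section 7.1] lie outside its main theorems and may have only a few moments. We do not treat them here. Finding an equally short endpoint proof for them is a natural next question.

## A Proofs of the main results

Besides standard calculus and integration, we use two textbook facts. A nonnegative supermartingale converges almost surely. Pointwise convergence of characteristic functions to a characteristic function implies convergence in law (Lévy's theorem).

Let $\mathcal F_t$ be generated by the first $t$ triples, and write

$$\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}],\qquad e_t=\theta_t-\theta^*,\qquad \xi_t=G_t-\nabla F(\theta_t).$$

The letter $C$ denotes deterministic constants that do not depend on $t$.

### A.1 Proof of Lemma 3.4

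Fix $\theta$ and abbreviate $f=g^{\mathbb C}(\theta;\cdot)$. Integrating the envelope along a segment gives

$$\|f(q+w)-f(q)\|\le M(\theta)\|w\|e^{a\|q\|+a\|w\|}. \tag{A.1}$$

The coordinates of $Z,U,V$ are sub-Gaussian, so $\|Z\|$ and $\|D\|$ have all exponential moments. Hence $K_a<\infty$, and (A.1) justifies the integrations below.

The law of $D$ is invariant under multiplication by $e^{is}$, since this rotation preserves the covariance $\operatorname{diag}(\Omega,\Omega)$ of $(U,V)$. The mean-value property of the entire map $\zeta\mapsto f(z+\zeta D)$ gives

$$\mathbb Ef(z+D)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}f(z+e^{is}D)\,ds=f(z).$$

Thus $\mathbb E[G(\theta)\mid Z]=f(Z)$ and $\mathbb EG(\theta)=\nabla F(\theta)$. By orthogonality and (A.1) with $(q,w)=(Z,D)$,

$$\mathbb E\|G(\theta)\|^2=\mathbb E\|G(\theta)-f(Z)\|^2+\mathbb E\|f(Z)\|^2\le K_aM(\theta)^2+\sigma_0^2+(1+\rho_0)\|\nabla F(\theta)\|^2 .$$

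With $(q,w)=(0,Z+D)$, inequality (A.1) bounds the $L^n$ norm of $G(\theta)-f(0)$ by a constant times $M(\theta)$. Centering at most doubles this norm and produces $G(\theta)-\nabla F(\theta)$. Both parts of (3.1) now follow from $M^2\le A+B\|\nabla F\|^2$. $\square$

### A.2 Convex convergence

*Proof of Theorem 4.1.* Write $g_t=\nabla F(\theta_t)$. The step-size condition and (3.1) give

$$\eta_t^2\,\mathbb E_t\|G_t\|^2\le\sigma^2\eta_t^2+\eta_t\|g_t\|^2/L. \tag{A.2}$$

Take $y=\theta^*+g_t/L$ in

$$F(\theta_t)+\langle g_t,y-\theta_t\rangle\le F(y)\le F(\theta^*)+\tfrac L2\|y-\theta^*\|^2 .$$

This yields $\langle g_t,e_t\rangle\ge F(\theta_t)-F(\theta^*)+\|g_t\|^2/(2L)$. Therefore

$$\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-2\eta_t\big(F(\theta_t)-F(\theta^*)\big)+\sigma^2\eta_t^2 .$$

Sum the expectations and apply Jensen's inequality. The rates hold because $\sum_t\eta_t^2$ converges, while $\sum_{t\le T}\eta_t$ has order $T^{1-\alpha}$ or $\log T$. $\square$

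### A.3 Strong convexity and MSE

We use a simple form of Chung's lemma [2].

**Lemma A.1.** Let $0<\beta\le1$ and $\nu>0$. If nonnegative reals satisfy $u_{t+1}\le(1-\nu t^{-\beta})u_t+t^{-\beta}v_t$ for large $t$, then $\limsup u_t\le\nu^{-1}\limsup v_t$.

*Proof.* For $b>\nu^{-1}\limsup v_t$, eventually $(u_{t+1}-b)_+\le(1-\nu t^{-\beta})(u_t-b)_+$. Since $\sum t^{-\beta}=\infty$, this forces $(u_t-b)_+\to0$. $\square$

**Lemma A.2 (Global moments from local curvature).** Let $F$ be $\mu$-strongly convex and $L$-smooth, and let $m,\varepsilon>0$ satisfy

$$\langle e,\nabla F(\theta^*+e)\rangle\ge m\|e\|^2\qquad(\|e\|\le\varepsilon). \tag{A.3}$$

Then $e_t\to0$ almost surely, and

$$\mathbb E\big[\|e_t\|^2+\|e_t\|^4\big]\le\begin{cases}Ct^{-\alpha},&\alpha<1,\\ Ct^{-2mc}\sum_{s\le t}s^{2mc-2},&\alpha=1.\end{cases}$$

*Proof.* Choose an integer $k\ge2$ with $k\mu\ge2m$, and define

$$\Phi(e)=(1+\tau)\|e\|^2,\qquad \tau=(\|e\|/\varepsilon)^{2k-2}.$$

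Then $\|e\|^2+\|e\|^4\le C\Phi(e)$ and $\nabla\Phi(e)=2(1+k\tau)e$. We claim that

$$\langle\nabla\Phi(e),\nabla F(\theta^*+e)\rangle\ge2m\,\Phi(e)\qquad\text{for all }e\in\mathbb R^p. \tag{A.4}$$

For $\tau\le1$ this follows from (A.3). For $\tau>1$ it follows from strong convexity, because $2(1+k\tau)\mu\ge k\mu(1+\tau)\ge2m(1+\tau)$.

Since $\Phi$ is a polynomial of degree $2k$ and $\eta_t\le\eta_1$, Taylor's formula gives

$$\Phi(e_{t+1})\le\Phi(e_t)-\eta_t\langle\nabla\Phi(e_t),G_t\rangle+C\eta_t^2\big(1+\|e_t\|+\|G_t\|\big)^{2k}.$$

Using (3.1), the bound $\|\nabla F(\theta_t)\|\le L\|e_t\|$, and (A.4), we obtain

$$\mathbb E_t\Phi(e_{t+1})\le(1-2m\eta_t+C\eta_t^2)\,\Phi(e_t)+C\eta_t^2. \tag{A.5}$$

By induction every $\mathbb E\Phi(e_t)$ is finite. For fixed $\lambda>0$, put $w_t=t^\lambda\,\mathbb E\Phi(e_t)$. As $\eta_t=ct^{-\alpha}+O(t^{-2\alpha})$,

$$w_{t+1}\le\big(1+\lambda t^{-1}-2mc\,t^{-\alpha}+Ct^{-2\alpha}\big)w_t+Ct^{\lambda-2\alpha}.$$

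If $\alpha<1$, take $\lambda=\alpha$. Lemma A.1 with $\nu=mc$ shows that $w_t$ is bounded. If $\alpha=1$, take $\lambda=2mc$. The coefficients $1+Ct^{-2}$ then have a finite product, so $w_t\le C\sum_{s\le t}s^{2mc-2}$. This proves the moment bounds.

Finally, (A.5) makes $\Phi(e_t)+C\sum_{s\ge t}\eta_s^2$ a nonnegative supermartingale from some deterministic index on. Its mean tends to zero, so its almost-sure limit is zero by Fatou's lemma. $\square$

*Proof of Theorem 4.2.* Apply Lemma A.2 with $m=\mu$. The sum is $O(t^{2\mu c-1})$, $O(\log t)$ or $O(1)$ according as $2\mu c$ is greater than, equal to, or less than one. $\square$

### A.4 A Gaussian limit for linear recursions

In Appendices A.4–A.6, assume the hypotheses of Theorem 4.3. For all $e$ and every $\epsilon>0$,

$$\|\nabla F(\theta^*+e)-He\|\le C\|e\|^2,\qquad \|S(\theta^*+e)-S_*\|\le\epsilon+C_\epsilon\|e\|^2. \tag{A.6}$$

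Near $e=0$ these bounds follow from the local hypotheses. Away from $0$ they follow from smoothness and (3.1).

We have $H\succeq\mu I$, and the first bound gives (A.3) for every $m\in(0,\lambda_{\min}(H))$ with a suitable $\varepsilon$. When $\alpha=1$, choose such an $m$ with $2mc>1$. Put $r_t=\nabla F(\theta_t)-He_t$. Lemma A.2, (A.6) and (3.1) now give, for all $\alpha\in(1/2,1]$,

$$\mathbb E\|e_t\|^2+\mathbb E\|r_t\|=O(t^{-\alpha}),\qquad \sup_t\mathbb E\|\xi_t\|^3<\infty,\qquad \mathbb E\|S(\theta_t)-S_*\|\to0. \tag{A.7}$$

Also $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t\xi_t^\top=S(\theta_t)$.

**Lemma A.3 (Gaussian limit).** Let $0<\beta\le1$. Suppose that integrable, $\mathcal F_{t-1}$-measurable vectors $y_t$ satisfy, for large $t$,

$$y_{t+1}=y_t-t^{-\beta}\big(\Gamma_ty_t+J_t\xi_t+b_t\big),\qquad \mathbb E\|b_t\|=o(t^{-\beta/2}),$$

where $\Gamma_t\to\Gamma$ and $J_t\to J$ are deterministic matrices. Set $\Lambda=\Gamma$ if $\beta<1$, and $\Lambda=\Gamma-\frac12I$ if $\beta=1$. Put $Q=JS_*J^\top$. If $\Lambda+\Lambda^\top\succ0$, then $t^{\beta/2}y_t\Rightarrow N(0,\Sigma)$, where

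$$\Sigma=\int_0^\infty e^{-s\Lambda}Qe^{-s\Lambda^\top}ds\succeq0 \tag{A.8}$$

is the unique solution of $\Lambda\Sigma+\Sigma\Lambda^\top=Q$.

*Proof.* The matrix $e^{-s\Lambda}$ decays exponentially. Integrating the derivative of $e^{-s\Lambda}Xe^{-s\Lambda^\top}$ shows that the integral in (A.8) inverts the linear map $X\mapsto\Lambda X+X\Lambda^\top$. This proves the assertion about $\Sigma$.

Put $h_t=t^{-\beta}$ and $x_t=t^{\beta/2}y_t$. After absorbing a factor $(1+1/t)^{\beta/2}$ into $J_t$ and $b_t$, the recursion reads

$$x_{t+1}=P_tx_t-\sqrt{h_t}\,(J_t\xi_t+b_t),\qquad P_t=(1+1/t)^{\beta/2}(I-h_t\Gamma_t)=I-h_t\Lambda+o(h_t).$$

Expanding $P_t^\top P_t$ and $P_t\Sigma P_t^\top$ gives, for some $\nu>0$ and large $t$,

$$\|P_t\|\le1-\nu h_t,\qquad \Sigma=P_t\Sigma P_t^\top+h_tQ+o(h_t). \tag{A.9}$$

Let $\phi_t(\omega)=\mathbb Ee^{i\omega^\top x_t}$ and $\psi(\omega)=e^{-\omega^\top\Sigma\omega/2}$. Fix $R>0$. All errors below are uniform over $\|\omega\|\le R$. Taylor's formula and (A.7) give

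$$\begin{aligned}\mathbb E\Big|\mathbb E_te^{-i\sqrt{h_t}\,\omega^\top J_t\xi_t}-1+\tfrac{h_t}2\omega^\top Q\omega\Big|&\le h_t\|\omega\|^2\,\mathbb E\|J_tS(\theta_t)J_t^\top-Q\|+Ch_t^{3/2}\|\omega\|^3\\&=o(h_t)\|\omega\| .\end{aligned}$$

Deleting $b_t$ changes $\phi_{t+1}(\omega)$ by at most $\sqrt{h_t}\,\|\omega\|\,\mathbb E\|b_t\|=o(h_t)\|\omega\|$. Conditioning on $\mathcal F_{t-1}$ therefore gives the first of the relations

$$\begin{aligned}\phi_{t+1}(\omega)&=\big(1-\tfrac{h_t}2\omega^\top Q\omega\big)\,\phi_t(P_t^\top\omega)+o(h_t)\|\omega\|,\\ \psi(\omega)&=\big(1-\tfrac{h_t}2\omega^\top Q\omega\big)\,\psi(P_t^\top\omega)+o(h_t)\|\omega\|.\end{aligned}$$

The second follows by inserting the identity in (A.9) into the definition of $\psi$. Now set

$$d_t=\sup_{0<\|\omega\|\le R}\frac{|\phi_t(\omega)-\psi(\omega)|}{\|\omega\|},$$

which is finite because $x_t$ is integrable. For large $t$, the common factor in the two relations lies in $[0,1]$, and $\|P_t^\top\omega\|\le(1-\nu h_t)\|\omega\|\le R$. Subtracting the relations gives

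$$d_{t+1}\le(1-\nu h_t)\,d_t+o(h_t).$$

Lemma A.1 yields $d_t\to0$. Since $R$ is arbitrary, Lévy's theorem finishes the proof. $\square$

### A.5 Last-iterate fluctuations

*Proof of Theorem 4.3.* The errors satisfy

$$e_{t+1}=e_t-\eta_t(He_t+\xi_t+r_t). \tag{A.10}$$

Since $t^\alpha\eta_t\to c$ and $\mathbb E\|r_t\|=O(t^{-\alpha})$, Lemma A.3 applies with $\beta=\alpha$, $\Gamma=cH$ and $J=cI$. Its Lyapunov equation is (4.1). $\square$

### A.6 Polyak–Ruppert averaging

*Proof of Theorem 4.4.* Put $\bar e_t=t^{-1}\sum_{s<t}e_s$. It differs from $\bar\theta_t-\theta^*$ by $e_t/t$, so it suffices to find the limit of $\sqrt t\,\bar e_t$.

*The case $\alpha<1$.* We write the usual summation by parts in one-step form. For $t\ge2$, let

$$y_t=\bar e_t+(t\eta_{t-1})^{-1}H^{-1}e_t .$$

Equation (A.10) gives

$$(t+1)y_{t+1}=ty_t-H^{-1}\xi_t-b_t,\qquad b_t=H^{-1}\big[r_t-(\eta_t^{-1}-\eta_{t-1}^{-1})e_t\big].$$

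Equivalently, $y_{t+1}=y_t-(y_t+H^{-1}\xi_t+b_t)/(t+1)$. Since $\eta_t^{-1}-\eta_{t-1}^{-1}=O(t^{\alpha-1})$, the bounds (A.7) imply

$$\mathbb E\|b_t\|+\mathbb E\|y_t-\bar e_t\|=O\big(t^{-\alpha}+t^{\alpha/2-1}\big)=o(t^{-1/2}).$$

Apply Lemma A.3 with $\beta=1$, $\Gamma=I$ and $J=H^{-1}$. Here $\Lambda=\frac12I$, so $\sqrt t\,y_t\Rightarrow N(0,H^{-1}S_*H^{-1})$. By the last display, $\sqrt t\,\bar e_t$ has the same limit.

*The case $\alpha=1$.* Choose $\delta>0$ with $1+\delta^2<2c\lambda_{\min}(H)$, and let $y_t=(e_t,\delta\bar e_t)\in\mathbb R^{2p}$. Stack (A.10) with the identity $\bar e_{t+1}=\bar e_t-(\bar e_t-e_t)/(t+1)$. The result has the form required by Lemma A.3, with $\beta=1$, $b_t=(t\eta_tr_t,0)$, and

$$\Gamma=\begin{pmatrix}cH&0\\-\delta I&I\end{pmatrix},\qquad J=\begin{pmatrix}cI\\0\end{pmatrix},\qquad \Lambda+\Lambda^\top=\begin{pmatrix}2cH-I&-\delta I\\-\delta I&I\end{pmatrix}.$$

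The last matrix is positive definite, because its Schur complement is $2cH-(1+\delta^2)I\succ0$. Hence $\sqrt t\,y_t\Rightarrow N(0,\Sigma)$. Substituting $u=e^{-s}$ in (A.8) gives

$$\Sigma=\int_0^1X(u)S_*X(u)^\top du,\qquad X(u)=u^{\Gamma-I}J .$$

We have $uX'=(\Gamma-I)X$ and $X(1)=J$. The upper block of $X$ is therefore $X_1(u)=c\,u^{cH-I}$. The lower block solves $uX_2'=-\delta X_1$ with $X_2(1)=0$, so

$$X_2(u)=\delta c\int_u^1w^{cH-2I}\,dw=\delta K_c(u),$$

by the substitution $w=u/v$. The lower right block of $\Sigma$ is thus $\delta^2\Xi_c$, which proves $\sqrt t\,\bar e_t\Rightarrow N(0,\Xi_c)$. $\square$

### A.7 Nonconvex stationarity

*Proof of Theorem 4.5.* Inequality (A.2) does not use convexity. Combined with $L$-smoothness, it gives

$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\tfrac12\eta_t\|\nabla F(\theta_t)\|^2+\tfrac L2\sigma^2\eta_t^2 .$$

Sum the expectations over $t\le T$ and bound $F(\theta_{T+1})$ below by $F_{\inf}$. $\square$

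### A.8 Proof of Corollary 5.1

The mean-square rate is part of (A.7), and joint convergence was proved in Appendix A.6. Write the covariance found there as

$$\Sigma=\begin{pmatrix}\Sigma_c&\delta Y\\ \delta Y^\top&\delta^2\Xi_c\end{pmatrix}.$$

The upper right and lower right blocks of $\Lambda\Sigma+\Sigma\Lambda^\top=Q$ read $cHY=\Sigma_c$ and $\Xi_c=Y+Y^\top$. By (4.1),

$$\Xi_c=c^{-1}H^{-1}(\Sigma_cH+H\Sigma_c)H^{-1}=H^{-1}\big(S_*+c^{-2}\Sigma_c\big)H^{-1}.\qquad\square$$
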